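# CONSERVATION LAWS FOR INFORMATION COLLECTION IN LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective coefficients of a bounded linear program (LP) have a nonsingular Gaussian prior and can be measured with Gaussian noise. We ask what the constraint matrix alone dictates about where information is valuable. On a network with independent beliefs and equal prior and noise variances, the possible vectors of initial knowledge gradient (KG) factors are exactly the nonnegative sums of cycles. For any matrix and any correlations, one nonadaptive plan is at least as good as another in every instance if and only if it leaves no more variance on any circuit. On networks, the measurement effort on an arc is bounded by a norm of the effort on the rest of any cut containing it. The norm is $\ell_1$ at every step of KG and $\ell_2$ for optimal fractional nonadaptive plans, both up to additive constants, and it is $\ell_\infty$ for the limiting frequencies of KG. Finally, on a feasible region of dimension $D\ge1$, the almost sure decay exponent of the posterior expected loss under KG is within a factor $(1+\sqrt D)/2$ of the best possible, and this factor is sharp.

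**Key words.** optimal learning, knowledge gradient, network flows, circuits, comparison of experiments

**AMS subject classifications.** 90C05, 90C31, 90C35, 62B15

**1. Introduction.** Fix a matrix $A$ with $M$ columns, and let

$$
V(c)=\max\{c^Tx:\ Ax=b,\ 0\le x\le u\}. \tag{1.1}
$$

Ryzhov and Powell [16] posed the problem of learning the vector $c$ through noisy measurements of its components. They showed how to compute the knowledge gradient (KG) factor of a coefficient, which is the expected gain from measuring it once. They also proved that measuring the coefficient with the largest factor eventually reveals the optimum. Their last figure marks the arcs with large factors on a flow network, and they observe that these arcs lie on or next to the current shipment schedule.

Which such pictures are possible? The equations $Ax=b$ restrict the decision, but not the coefficients, which may well be independent. We ask whether these equations nevertheless restrict the value of information, and with it the places where measurements go. An answer in terms of $A$ alone holds for all right-hand sides, capacities, and prior means. Settings in which this is useful include the following:

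1. *Logistics.* A carrier surveys its routes before supplies and demands are known. It would like to discard survey plans that are inferior whatever the demands turn out to be.
2. *Ranking and selection.* Choosing one of $M$ alternatives amounts to sending a unit of flow over $M$ parallel arcs. Laws for networks therefore restrict how a simulation budget should be divided.

The classical instance-free comparison of experiments is due to Blackwell [2]. For Gaussian experiments it requires a smaller variance in every direction [11]. The Sudakov–Fernique inequality [7] requires this only along differences of vertices, but as $b$ and $u$ vary these differences fill the kernel of $A$. Poh and Horvitz [12] order values of information using conditional independence, and Bennouna et al. [1] characterize the noiseless data that suffice to solve an LP. We show that finitely many directions, the circuits of $A$, decide the comparison of nonadaptive plans exactly.

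Allocation laws are best understood in ranking and selection with independent beliefs and a large budget. There, the optimal allocation satisfies a sum-of-squares balance equation [4, 8]. Ryzhov [15] found the limiting frequencies of KG, and Yang, Gao, and Ho [19] computed the resulting error exponent and showed that it is suboptimal. We obtain a sum-of-squares law at every finite budget on every network. For every LP, we also determine the limiting frequencies of KG and a sharp bound on its loss in the exponent. These results allow correlated beliefs.

The contributions are as follows. (1) For independent beliefs with equal prior and noise variances, section 3 shows that the initial KG factors obey a conservation law exactly when $A$ is unimodular, and that nothing else then restricts them. On a network they range over the nonnegative sums of cycles. (2) Section 4 characterizes when one nonadaptive plan is at least as good as another in every instance. (3) Section 5 proves the $\ell_1$, $\ell_2$, and $\ell_\infty$ laws for measurement effort on networks, and the factor $(1+\sqrt D)/2$ for general LPs. (4) Section 6 shows that the three norms cannot be improved, and returns to the observation of [16].

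**2. Mathematical model.** Let $L=\ker A\ne\{0\}$, so that $L^\perp$ is the row space. We fix a positive definite prior covariance $\Sigma^0$, its inverse $P$, and noise variances $\lambda_j>0$. An *instance* consists of a prior mean $c^0$ and finite vectors $b,u$ for which the feasible region $\mathcal A$ of (1.1) is nonempty.

The true objective is $c^{true}\sim\mathcal N(c^0,\Sigma^0)$. Measuring $j$ returns $c_j^{true}$ plus independent $\mathcal N(0,\lambda_j)$ noise. If $t_j^n$ of the first $n$ measurements were spent on $j$, the posterior is $\mathcal N(c^n,\Sigma^n)$, where $\Sigma^n=\Sigma(t^n)$ and

$$
\Sigma(t)^{-1}=P+\operatorname{diag}(t_j/\lambda_j). \tag{2.1}
$$

The identity $\Sigma=\Sigma\Sigma^{-1}\Sigma$ gives $\Sigma_{jj}\ge(t_j/\lambda_j)\Sigma_{jj}^2$, whence

$$
t_j\Sigma_{jj}(t)\le\lambda_j. \tag{2.2}
$$

Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$, and put $f(z)=z\Phi(z)+\phi(z)$. The KG factor of [16] is $\nu_j^n=\psi^n(\Delta_j^n)$, where

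$$
\psi^n(\Delta)=\mathbb E_ZV(c^n+Z\Delta)-V(c^n),\qquad \Delta_j^n=\frac{\Sigma^ne_j}{\sqrt{\lambda_j+\Sigma^n_{jj}}}.
$$

The KG policy measures a coefficient with the largest factor, breaking ties arbitrarily.

The function $\psi^n$ is convex and even, and it vanishes at zero. It is unchanged if we add to $\Delta$ a vector $a$ for which $a^Tx$ is constant on $\mathcal A$. If $\Delta^Tx$ is not constant on $\mathcal A$, then $\psi^n(\Delta)>0$, because $z\mapsto V(c^n+z\Delta)$ has different slopes at $\pm\infty$.

A *circuit* is a nonzero vector $d\in L$ of minimal support, scaled so that $\|d\|_\infty=1$. There are finitely many. We say that $d$ *conforms* to $v$ if $d_iv_i>0$ whenever $d_i\neq0$. Every $v\in L$ is a nonnegative combination of circuits that conform to it [13].

If $x,y\in\mathcal A$ and $d$ conforms to $x-y$, then $y+\varepsilon d$ and $x-\varepsilon d$ are feasible for small $\varepsilon>0$. When $[x,y]$ is an edge, the midpoint of these two points lies on the edge, so both points do. Thus every edge of $\mathcal A$ is parallel to a circuit.

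The *circuit imbalance* [5] is

$$
\kappa=\max\{|d_j|/|d_i|:\ d\text{ a circuit},\ d_i\ne0\}.
$$

We call $A$ *unimodular* if $\kappa=1$. This holds for every totally unimodular matrix. By a *network* we mean the case where $A$ is a node–arc incidence matrix. Its circuits are the signed incidence vectors of cycles, where cycles need not respect arc directions. A *cut* is the set of arcs, in either direction, between a node set and its complement. The signed incidence vector of a cut belongs to $L^\perp$.

Our test instances are the regions

$$
\mathcal B(y)=\{v\in L:\ |v_i|\le y_i\text{ for all }i\},\qquad y\ge0.
$$

Each is a translate of the feasible region with $b=Ay$ and $u=2y$, and translation changes no value of information. For a circuit $d$, the region $\mathcal B(|d|)$ is the segment $[-d,d]$, on which $V(c)=|c^Td|$.

**3. Conservation of the KG factors.** In this section $\Sigma^0$ is diagonal. We work at time zero and drop superscripts, so that $\Delta_j=\sigma_je_j$ with $\sigma_j=\Sigma_{jj}/\sqrt{\lambda_j+\Sigma_{jj}}$. The results apply at a later time by treating the posterior as a new prior.

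**3.1. Derivation.** The function $G_j(s)=V(c+se_j)$ is convex and piecewise linear. Away from its breakpoints, $G_j'(s)=x_j$ for every solution $x$ that is optimal for $c+se_j$. For $s>0$ define the nonnegative, nondecreasing step function

$$
w_j(s)=G_j'(s)-G_j'(-s).
$$

Since $G_j(s)+G_j(-s)-2G_j(0)=\int_0^sw_j(r)\,dr$, Fubini's theorem gives

$$
\frac{\nu_j}{\sigma_j}=\int_0^\infty w_j(\sigma_jz)\,\Phi(-z)\,dz. \tag{3.1}
$$

The key fact is that a variable responds to its own coefficient at least as strongly as to any other, up to the factor $\kappa$. The proof uses a circuit exchange of the kind developed for flows by Granot and Veinott [9].

LEMMA 3.1. *The following holds for all but finitely many $s>0$. If $x^\pm$ are optimal for $c\pm se_j$, then $v=x^+-x^-$ satisfies $v_j=w_j(s)$ and $|v_i|\le w_i(\kappa s)$ for every $i$.*

*Proof.* Exclude those $s$ for which $\pm s$ or $\pm\kappa s$ is a breakpoint of some $G_i$. The first claim is then immediate. For the second, choose $r>\kappa s$ so that $G_i$ has no breakpoint with absolute value in $[\kappa s,r]$. Let $y$ be optimal for $c+re_i$, so that $y_i=G_i'(\kappa s)$.

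Let $x$ be one of $x^\pm$, and suppose that $x_i>y_i$. Some circuit $d$ with $d_i>0$ conforms to $x-y$. Since $y+\varepsilon d$ and $x-\varepsilon d$ are feasible, optimality gives

$$
(c+re_i)^Td\le0\le(c\pm se_j)^Td.
$$

Thus $rd_i\le s|d_j|\le\kappa s\,d_i$, a contradiction. Hence $x_i\le G_i'(\kappa s)$. The same argument with $c-re_i$ gives $x_i\ge G_i'(-\kappa s)$. Both $x_i^+$ and $x_i^-$ therefore lie in an interval of length $w_i(\kappa s)$. □

For $a\in L^\perp$ we have $a^Tv=0$. Consequently, for all but finitely many $s$,

$$
|a_j|\,w_j(s)\le\sum_{i\ne j}|a_i|\,w_i(\kappa s). \tag{3.2}
$$

This is a relative of the triangle inequality for effective resistances, whose nonlinear form is treated by Gurvich [10].

**3.2. Characterization.** Call a vector $y\ge0$ *balanced* if

$$
|a_j|y_j\le\sum_{i\ne j}|a_i|y_i\qquad\text{for all }a\in L^\perp\text{ and all }j.
$$

THEOREM 3.2. *Let $\Sigma^0$ be diagonal.*

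(a) *Suppose that $a\in L^\perp$ and that $\sigma_i\ge\kappa\sigma_j$ for every $i\ne j$ with $a_i\ne0$. Then, in every instance,*

$$
|a_j|\frac{\nu_j}{\sigma_j}\le\sum_{i\ne j}|a_i|\frac{\nu_i}{\sigma_i}.
$$

(b) *Suppose that all $\sigma_j$ are equal. Then $\nu$ is balanced in every instance if and only if $A$ is unimodular. In that case, every balanced vector is the vector of KG factors of some instance.*

*Proof.* Part (a) follows from (3.1), (3.2), and the monotonicity of $w_i$. It gives the "if" part of (b).

Let $\sigma$ be the common value, and suppose that some circuit has $|d_j|>|d_i|>0$. The only vectors of $L$ supported within $\operatorname{supp}d$ are the multiples of $d$. The restrictions of vectors in $L^\perp$ to this support therefore fill the orthogonal complement of $d$. Choose $a\in L^\perp$ whose restriction is $d_ie_j-d_je_i$.

On the segment $[-d,d]$ with $c^Td=1$, we have

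$$
\nu_k=2\sigma|d_k|\,f\Big(-\frac1{\sigma|d_k|}\Big)\quad\text{if }d_k\ne0,
$$

and $\nu_k=0$ otherwise. Since $f$ is strictly increasing, $|a_j|\nu_j>|a_i|\nu_i=\sum_{k\ne j}|a_k|\nu_k$. Thus $\nu$ is not balanced.

Finally, let $y$ be balanced. By LP duality,

$$
\max_{v\in\mathcal B(y)}v_j=\min_{a\in L^\perp}\Big(|1-a_j|y_j+\sum_{i\ne j}|a_i|y_i\Big)\ge y_j,
$$

so the maximum equals $y_j$. On $\mathcal B(y)$ with $c=0$, it follows that $V(se_j)=|s|y_j$ and $\nu=\sigma\sqrt{2/\pi}\,y$. Rescaling $y$ completes the proof. □

We use Seymour's theorem on sums of circuits [18]. It states that a nonnegative vector $y$ on the edges of a graph is a nonnegative combination of unsigned incidence vectors of cycles if and only if

$$
y_j\le\sum_{i\in K\setminus j}y_i\qquad\text{for every cut }K\text{ and every }j\in K. \tag{3.3}
$$

COROLLARY 3.3. *On a network with independent beliefs and equal $\sigma_j$, the vectors of KG factors, taken over all instances, are exactly the nonnegative combinations of unsigned incidence vectors of cycles.*

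*Proof.* Balanced vectors satisfy (3.3), and so are such combinations. Conversely, $|d|$ is balanced for every $d\in L$, and the balanced vectors form a convex cone. □

The same argument ties the KG factors to the current solution.

COROLLARY 3.4. *Let $A$ be unimodular, with independent beliefs and equal $\sigma_j$. Suppose that $L$ has no nonzero nonnegative vector, as in a network without directed cycles. If $S$ is the support of a solution $x^*$ that is optimal for $c$, then $\nu_j\le\sum_{i\in S}\nu_i$ for every $j$.*

*Proof.* Let $j\notin S$. In Lemma 3.1 we may take $x^-=x^*$. Write $v=\sum_k\alpha_kd^k$ with $\alpha_k>0$ and conforming circuits $d^k$. Each $d^k$ has an entry $-1$, and its index must lie in $S$. Therefore

$$
w_j(s)\le\sum_k\alpha_k\le\sum_{i\in S}|v_i|\le\sum_{i\in S}w_i(s).
$$

Now apply (3.1). □

**4. Comparison of measurement plans.** From now on, $\Sigma^0$ may be correlated. A *plan* is a vector $t\in\mathbb R_+^M$ chosen before any measurement. Fractional entries are allowed, with $t_j>0$ representing one observation of noise variance $\lambda_j/t_j$. The value of the plan is $W(\Sigma^0-\Sigma(t))$, where

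$$
W(Q)=\mathbb EV(X),\qquad X\sim\mathcal N(c^0,Q).
$$

The next lemma uses the Gaussian interpolation behind the Sudakov–Fernique inequality [7]. What matters here is that only adjacent vertices contribute. The proof is in the appendix.

LEMMA 4.1. *For positive definite $Q_0,Q_1$, there are weights $\omega_{xy}>0$, indexed by the edges $[x,y]$ of $\mathcal A$, such that*

$$
W(Q_1)-W(Q_0)=\sum_{[x,y]}\omega_{xy}\,(y-x)^T(Q_1-Q_0)(y-x).
$$

THEOREM 4.2. *The plan $t$ is at least as valuable as the plan $t'$ in every instance if and only if*

$$
d^T\Sigma(t)d\le d^T\Sigma(t')d\qquad\text{for every circuit }d. \tag{4.1}
$$

*If all these inequalities are strict, then $t$ is strictly more valuable whenever $\mathcal A$ has more than one point.*

*Proof.* Put $Q_1=\Sigma^0-\Sigma(t)$ and $Q_0=\Sigma^0-\Sigma(t')$. Edges are parallel to circuits, so (4.1) and Lemma 4.1 give $W(Q_1+\varepsilon I)\ge W(Q_0+\varepsilon I)$. Since $V$ is Lipschitz, we may let $\varepsilon\to0$. This argument applies to any two positive semidefinite matrices that are ordered on circuits. In the strict case, it yields

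$$
W(Q_1)\ge W(Q_0+2\varepsilon I)>W(Q_0+\varepsilon I)\ge W(Q_0)
$$

for small $\varepsilon$, where the middle inequality follows from Lemma 4.1.

Conversely, on the segment $[-d,d]$ with $c^0=0$ we have $W(Q)=(2d^TQd/\pi)^{1/2}$. □

Let $\chi_K$ denote the unsigned incidence vector of a set $K$.

COROLLARY 4.3. *On a network with independent beliefs, put $\delta_j=\Sigma_{jj}(t')-\Sigma_{jj}(t)$. The following are equivalent:*

(a) *The plan $t$ is at least as valuable as $t'$ in every instance.*

(b) *No cycle has negative total weight under $\delta$.*

(c) *The vector $\delta$ is a nonnegative combination of the unit vectors and the vectors $\chi_{K\setminus j}-e_j$, where $K$ is a cut and $j\in K$.*

*Proof.* Condition (b) is (4.1). It says that $\delta$ lies in the dual of the cone generated by the cycles. That cone is described by nonnegativity and (3.3), so Farkas's lemma gives (c). □

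Thus two operations generate all instance-free improvements. One is to learn more about an arc. The other is to give up some variance reduction on one arc of a cut in return for the same reduction on each remaining arc. For rational data, (b) can be tested in polynomial time by weighted matching [17, Chapter 29].

**5. Where the measurements go.** Throughout this section, $\mathcal A$ has more than one point. Define the *effort* on $j$ by $\mu_j=t_j/\sqrt{\lambda_j}$, and write $\mu_j^n$ for the effort at time $n$. A plan is *optimal* for a budget $N>0$ if it has the largest value among all plans with $\sum_jt_j\le N$.

THEOREM 5.1. *Let $K$ be a cut of a network, and let $j\in K$. There is a constant $\beta$, independent of the instance and the budget, with the following properties.*

(a) *Under KG, $\mu_j^n\le\|\mu^n_{K\setminus j}\|_1+\beta$ at every time and on every sample path.*

(b) *Every optimal plan satisfies $\mu_j\le\|\mu_{K\setminus j}\|_2+\beta$.*

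(c) *Under KG, $\mu_j^n\le\|\mu^n_{K\setminus j}\|_\infty+o(n)$ almost surely.*

We derive each part from a statement that holds for an arbitrary matrix.

**5.1. Finite budgets.** The first argument is related to Elfving's convex hull criterion for regression designs [6].

PROPOSITION 5.2. *Suppose that $a^Tx$ is constant on $\mathcal A$. Under KG, for all $n$ and $j$,*

$$
|a_j|\mu_j^n\le\sum_{i\ne j}|a_i|\mu_i^n+\sum_i\Big(\frac{2|a_i|}{\sqrt{\lambda_i}}+|(Pa)_i|\sqrt{\lambda_i+\Sigma^0_{ii}}\Big).
$$

*Proof.* Consider a time $n$ at which KG chooses $j$. By (2.1), $a=\sum_i\alpha_i\Delta_i^n$, where

$$
\alpha_i=\big(a_it_i^n/\lambda_i+(Pa)_i\big)\sqrt{\lambda_i+\Sigma^n_{ii}}.
$$

The vectors $\Delta_i^n$ span $\mathbb R^M$, so $\nu_j^n=\max_i\nu_i^n>0$. If $|\alpha_j|>\sum_{i\ne j}|\alpha_i|$, the properties of $\psi^n$ in section 2 would give

$$
\nu_j^n=\psi^n\Big(\sum_{i\ne j}\frac{\alpha_i}{\alpha_j}\Delta_i^n\Big)\le\sum_{i\ne j}\frac{|\alpha_i|}{|\alpha_j|}\nu_i^n<\nu_j^n.
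$$

Hence $|\alpha_j|\le\sum_{i\ne j}|\alpha_i|$. By (2.2) and the inequality $\sqrt{1+z}\le1+z/2$,

$$
|\alpha_i-a_i\mu_i^n|\le\frac{|a_i|}{2\sqrt{\lambda_i}}+|(Pa)_i|\sqrt{\lambda_i+\Sigma^0_{ii}}.
$$

The measurement raises $\mu_j$ by $1/\sqrt{\lambda_j}$, so the claimed bound holds just after it. The bound also holds initially, and measuring other coefficients only increases its right-hand side. □

Taking $a$ to be the signed incidence vector of $K$ proves Theorem 5.1(a).

PROPOSITION 5.3. *Put $\tau_j=\sum_i|P_{ij}|\sqrt{\lambda_i}$. For every optimal plan there are weights $\omega_d\ge0$ on the circuits such that*

$$
\Big|\mu_j-\Big(\sum_d\omega_dd_j^2\Big)^{1/2}\Big|\le\tau_j\qquad\text{for every }j.
$$

*Proof.* Let $t$ be optimal and $\Sigma=\Sigma(t)$. The function $h_d(t)=d^T\Sigma(t)d$ has partial derivatives $-(e_j^T\Sigma d)^2/\lambda_j$. By Theorem 4.2, no feasible move strictly decreases every $h_d$. Hence $\max_d\nabla h_d(t)^T(t'-t)\ge0$ for every plan $t'$ within the budget. The minimax theorem gives a probability vector $\omega$ such that

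$$
\sum_d\omega_d\nabla h_d(t)^T(t'-t)\ge0\qquad\text{for all such }t'.
$$

Put $H=\sum_d\omega_d\,dd^T$ and $\gamma_j=e_j^T\Sigma H\Sigma e_j/\lambda_j$. The last display says that $t$ maximizes $\gamma^Tt'$ within the budget. Thus $\gamma_j=\max_i\gamma_i$ whenever $t_j>0$. This maximum is positive because $H\ne0$, and we rescale $\omega$ to make it one.

The seminorm $\|v\|_*=(v^T\Sigma H\Sigma v)^{1/2}$ now satisfies $\|e_i\|_*\le\sqrt{\lambda_i}$, with equality if $t_i>0$. By (2.1),

$$
\sqrt{H_{jj}}=\|\Sigma^{-1}e_j\|_*=\|(t_j/\lambda_j)e_j+Pe_j\|_*.
$$

The first summand has seminorm $\mu_j$, and the second has seminorm at most $\tau_j$. □

On a network, the diagonal of $H$ is a sum of cycles and so satisfies (3.3). This proves Theorem 5.1(b), with the constant $\sum_{i\in K}\tau_i$.

**5.2. Asymptotics.** Almost surely, $c^{true}$ has a unique optimal vertex $x^*$. For every other vertex $x$, put $v^x=x-x^*$ and $g_x=-(c^{true})^Tv^x>0$. Define

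$$
\rho_j=\max_x\frac{|v_j^x|}{g_x}.
$$

The number $1/\rho_j$ is familiar from sensitivity analysis. It is the distance from $c_j^{true}$ to the nearer end of the range in which $x^*$ stays optimal. Let $F=\{j:\rho_j>0\}$, which is the set of variables that are not constant on $\mathcal A$.

The posterior expected loss is $R^n=\mathbb E^nV(c^{true})-V(c^n)$, where $\mathbb E^n$ is the posterior expectation. Following the approach to posterior convergence in [14], we compare policies by the exponent at which $R^n$ decays. For probability vectors $p$ that are positive on $F$, set

$$
\Gamma(p)=\min_x\frac{g_x^2}{2\sum_{j\in F}\lambda_j(v_j^x)^2/p_j},\qquad\Gamma^*=\sup_p\Gamma(p).
$$

The next lemma is proved in the appendix. Unlike the convergence analysis of [16], it does not require $\mathcal A$ to have full dimension.

LEMMA 5.4. *Under any policy, almost surely, either $R^n$ has a positive limit, or $t_j^n\to\infty$ for all $j\in F$ and*

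$$
-\log\nu_j^n\sim\tfrac12(\mu_j^n/\rho_j)^2\quad(j\in F),\qquad-\log R^n\sim n\,\Gamma(t^n/n).
$$

*Under KG, the second case occurs almost surely.*

THEOREM 5.5. *Under KG, almost surely,*

$$
\frac{t_j^n}{n}\longrightarrow p_j^{KG}=\frac{\sqrt{\lambda_j}\,\rho_j}{\sum_i\sqrt{\lambda_i}\,\rho_i}\qquad\text{for every }j.
$$

*Proof.* If $j\notin F$, Proposition 5.2 with $a=e_j$ shows that $t_j^n$ is bounded. For $j\in F$, put $z_j^n=\mu_j^n/\rho_j$, which tends to infinity.

Fix $\varepsilon>0$. By Lemma 5.4, from some time on KG measures $j\in F$ only when $z_j^n\le(1+\varepsilon)\min_{i\in F}z_i^n$. Applying this at the most recent measurement of $j$ gives, for large $n$,

$$
z_j^n\le(1+\varepsilon)\min_{i\in F}z_i^n+\frac1{\rho_j\sqrt{\lambda_j}}.
$$

Thus $z_j^n/z_i^n\to1$ for all $i,j\in F$. □

On a network, apply (3.2) to the cut $K$ with $c=c^{true}$. The function $w_i(s)$ is zero for $s<1/\rho_i$ and positive for $s>1/\rho_i$. It follows that $\rho_j\le\|\rho_{K\setminus j}\|_\infty$, which proves Theorem 5.1(c).

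We can now determine how much KG loses by following these frequencies.

THEOREM 5.6. *Let $D=\dim\mathcal A\ge1$. Every policy satisfies $\limsup_n(-n^{-1}\log R^n)\le\Gamma^*$ almost surely. Under KG, almost surely,*

$$
\lim_{n\to\infty}-\frac1n\log R^n=\Gamma(p^{KG})\ge\frac{2}{1+\sqrt D}\,\Gamma^*.
$$

*For every $D$, the constant is best possible, even on networks.*

*Proof.* The upper bound and the limit follow from Lemma 5.4 and Theorem 5.5.

For the inequality, restrict all vectors to $F$. Fix a positive probability vector $p$ on $F$; placing mass outside $F$ cannot increase $\Gamma$. Define

$$
y_j^x=\sqrt{\frac{2\Gamma(p)\lambda_j}{p_j}}\;\frac{v_j^x}{g_x},\qquad\eta_j=\max_x|y_j^x|,\qquad q_j=\sqrt{p_j}.
$$

The vectors $y^x$ lie in the Euclidean unit ball of a $D$-dimensional subspace. If $\Pi$ is the orthogonal projection onto this subspace, then $\eta_j\le\|\Pi e_j\|_2$. Hence $\|\eta\|_2^2\le\operatorname{tr}\Pi=D$.

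We have $p_j^{KG}=q_j\eta_j/q^T\eta$. With $\zeta_j^x=(y_j^x)^2/\eta_j$, substitution gives

$$
\frac{\Gamma(p)}{\Gamma(p^{KG})}=\max_x\,(q^T\eta)(q^T\zeta^x).
$$

Here $\|\zeta^x\|_2\le\|y^x\|_2\le1$ and $\eta^T\zeta^x=\|y^x\|_2^2\le1$. The matrix $2qq^T-I$ is orthogonal, which yields Buzano's inequality [3]:

$$
2(q^T\eta)(q^T\zeta^x)\le\|\eta\|_2\|\zeta^x\|_2+\eta^T\zeta^x\le\sqrt D+1.
$$

For sharpness, send one unit of flow through $D$ pairs of parallel arcs in series, with unit capacities and all $\lambda_j=1$. Let the true coefficients in pair $k$ differ by $1/\theta_k$. Every $v^x/g_x$ is a convex combination of those that switch a single pair, so only single switches matter. This gives

$$
\frac1{\Gamma^*}=8\sum_k\theta_k^2,\qquad\frac1{\Gamma(p^{KG})}=8\Big(\max_k\theta_k\Big)\sum_k\theta_k.
$$

Take $\theta_1=1$ and $\theta_k=1/(1+\sqrt D)$ for $k>1$. Then $\sum_k\theta_k=\sqrt D$ and $\sum_k\theta_k^2=2\sqrt D/(1+\sqrt D)$, so equality holds. By continuity, any larger constant fails with positive prior probability. □

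**6. Examples.**

*Three parallel arcs.* Send two units over three parallel arcs with capacities $2,1,1$. Let $c^0=0$, $\Sigma^0=I$, and $\lambda_j=1$. Then

$$
V(c)=2c_1+(c_2-c_1)^++(c_3-c_1)^+.
$$

This instance shows that none of the norms in Theorem 5.1 can be improved.

When $c^n=0$, the KG factors are $\phi(0)(2\sigma_1,\sigma_2,\sigma_3)$, where $\sigma_j^{-2}=(t_j+1)(t_j+2)$. Repeatedly choosing a largest of these gives $t^N=N(\frac12,\frac14,\frac14)+O(1)$. For each $N$, KG makes such choices whenever the first $N$ observations are sufficiently close to zero, an event of positive probability. Thus (a) fails for every $\ell_p$ with $p>1$.

A plan has value $\phi(0)(\sqrt{r_1+r_2}+\sqrt{r_1+r_3})$, where $r_j=t_j/(t_j+1)$. This is strictly concave in $t$. For $N\ge1$, its maximizer has $t_2=t_3$ and $t_1+1=\sqrt2\,(t_2+1)$. Thus (b) fails for every $p>2$. Finally, $\rho_1=\max(\rho_2,\rho_3)$, so (c) holds with equality.

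On the same network, compare the plans $(5,4,4)$ and $(7,3,3)$, which both use 13 measurements. They leave variances $(\frac{11}{30},\frac{11}{30},\frac25)$ and $(\frac38,\frac38,\frac12)$, respectively, on the three cycles. By Theorem 4.2, the first plan is strictly better in every instance with more than one feasible flow. Yet it leaves more variance along the vertex difference $(2,-1,-1)$, namely $\frac{16}{15}$ against $1$. Neither Blackwell's order nor the Sudakov–Fernique inequality gives this comparison.

*A distant hub.* Join $k$ unit sources to $k$ unit sinks by $k$ disjoint direct arcs. Add a hub arc, a long directed path from each source to its tail, and a long directed path from its head to each sink. Take large capacities, independent beliefs, and $\sigma_j=\sigma$. Let each direct arc be better than its detour by $r>0$.

The hub has KG factor $k\sigma f(-r/\sigma)$, and every other arc has factor $\sigma f(-r/\sigma)$. Corollary 3.4 therefore holds with equality. For $k\ge2$, the most valuable arc can be arbitrarily far from the current schedule. Under independent beliefs, the proximity observed in [16] can fail, although the schedule as a whole is still worth as much as any single arc.

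*Correlation by adjacency.* The experiments of [16] use prior and noise variances of 2, with correlation $\frac14$ between adjacent arcs. On a simple bipartite network with all arcs directed from sources to sinks, this prior is $\Sigma^0=I+\frac12A^TA$. Hence $\Delta_j^0\in\frac12e_j+L^\perp$, and by Corollary 3.3 the initial KG factors still form a sum of cycles. Without the correlation we would have $\Delta_j^0=e_j$. By the convexity of $\psi^0$, the correlation reduces every initial factor by at least one half on such networks.

**7. Conclusion.** The constraint matrix of an LP restricts the value of information even when the objective coefficients are independent. Its circuits determine which nonadaptive plans can be ranked without knowing the instance. On a network, its cuts bound the effort spent on each arc, with different norms for KG at finite times, for optimal fractional plans, and for KG in the limit. We have not proved a cut law for the Bayes-optimal sequential policy, and whether it obeys one remains open.

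**Appendix. Proofs.**

**A.1. Proof of Lemma 4.1.** Let $p_s$ be the density of $\mathcal N(c^0,(1-s)Q_0+sQ_1)$. It satisfies

$$
\partial_sp_s=\tfrac12\sum_{i,k}(Q_1-Q_0)_{ik}\,\partial_i\partial_kp_s.
$$

For a vertex $x$, let $N_x$ be the cone of objectives for which $x$ is optimal. These cones cover $\mathbb R^M$, their interiors are disjoint, and $\nabla V=x$ on the interior of $N_x$. The facets of $N_x$ are the sets $N_x\cap N_y$ for which $[x,y]$ is an edge. The outer unit normal of such a facet is $(y-x)/\|y-x\|_2$.

Since $V$ is Lipschitz and $p_s$ has Gaussian decay, we may integrate by parts and apply the divergence theorem on each cone:

$$
\int V\,\partial_i\partial_kp_s=-\sum_xx_i\int_{N_x}\partial_kp_s=\sum_{[x,y]}\frac{(y-x)_i(y-x)_k}{\|y-x\|_2}\int_{N_x\cap N_y}p_s\,dS.
$$

Integrating $\frac d{ds}\int Vp_s$ over $[0,1]$ proves the lemma with

$$
\omega_{xy}=\frac1{2\|y-x\|_2}\int_0^1\int_{N_x\cap N_y}p_s\,dS\,ds>0.
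$$

**A.2. Proof of Lemma 5.4.** The martingale $c^n$ converges almost surely to some $c^\infty$, and $\Sigma^n$ decreases to some $\Sigma^\infty$. Both $\nu_j^n$ and $R^n$ are continuous functions of $(c^n,\Sigma^n)$, so they also converge. Let $E$ be the event that $\Sigma^\infty v=0$ for every difference $v$ of feasible points.

Outside $E$, the convex function $z\mapsto V(c^\infty+(\Sigma^\infty)^{1/2}z)$ is not affine. Jensen's inequality is then strict, so $\lim_nR^n>0$.

Under KG, some $j$ is measured infinitely often. By (2.2), $\Sigma_{jj}^n\to0$, and therefore $\nu_j^n\to0$. This factor is the largest infinitely often, so all factors have limit zero. It follows that $x^T\Sigma^\infty e_i$ is constant on $\mathcal A$ for every $i$. Thus $E$ holds almost surely under KG.

Now consider any policy, on the event $E$, and let $v$ be a difference of vertices. By martingale convergence, $v^T\Sigma^\infty v=0$ is the conditional variance of $v^Tc^{true}$ given all observations. Hence, almost surely on $E$,

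$$
g_x^n:=-(c^n)^Tv^x\longrightarrow g_x>0.
$$

By (2.1),

$$
\frac{t_j^n}{\lambda_j}(\Sigma^nv)_j=v_j-(P\Sigma^nv)_j\longrightarrow v_j.
$$

Since $\Sigma^nv\to0$, this forces $t_j^n\to\infty$ for every $j\in F$. Together with (2.2), it also gives

$$
\mu_j^n\,v^T\Delta_j^n\to v_j\quad(j\in F),\qquad v^T\Sigma^nv\sim\sum_{j\in F}\frac{\lambda_jv_j^2}{t_j^n}\quad(v\ne0). \tag{A.1}
$$

For large $n$, the vertex $x^*$ is optimal for $c^n$. Fix such a sample path and time. For any centered Gaussian vector $Y$,

$$
\mathbb E_YV(c^n+Y)-V(c^n)=\mathbb E_Y\max_x\,(Y^Tv^x-g_x^n)^+. \tag{A.2}
$$

Put $z_x=g_x^n/\operatorname{Var}(Y^Tv^x)^{1/2}$. The term indexed by $x$ has expectation $g_x^nf(-z_x)/z_x$, interpreted as zero if $z_x=\infty$. The right-hand side of (A.2) lies between the maximum and the sum of these finitely many expectations.

The function $f(-z)/z$ is decreasing, and its logarithm is asymptotic to $-z^2/2$. The logarithm of (A.2) is therefore asymptotic to $-\frac12\min_xz_x^2$ whenever this minimum tends to infinity. Taking $Y=Z\Delta_j^n$ and then $Y\sim\mathcal N(0,\Sigma^n)$, and using (A.1), gives the two stated relations.
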